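# A Short Proof of the Information Limits of Neural Controlled Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A controlled differential equation (CDE) whose input is known at finitely many times has a set of possible terminal states. For planar inputs of bounded speed, Gusev, Romanenkova and Zaytsev (2026) showed that this set is close to a zonotope built from signed areas and transported Lie brackets. They also found the minimax sampling rates: $N^{-1}$ for bounded speed, and $N^{-2}$ with an added acceleration bound. We give a short proof of these results. One integration by parts in the variation-of-constants formula expresses the interpolation error exactly, and freezing the integrand on each observation interval produces the zonotope. The remainder is controlled by the actual distance from the input to its interpolant, so one further argument yields both minimax rates with their explicit lower constants.

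## 1 Introduction

A Neural CDE reads a time series by solving a differential equation along an interpolant of the data (Kidger et al., 2020). The true signal may leave that interpolant between measurements. If the vector fields do not commute, such excursions can change the output although no measurement detects them.

Gusev et al. (2026) quantified this effect. Their central result, Theorem 4.1, approximates the set of compatible terminal states by a zonotope, uniformly over observation grids. Their Theorems 4.2, 5.1 and 5.2 build on it to give a scalar certificate and two minimax rates.

The only earlier proof we know is theirs. It expands the solution to second order on each interval, bounds a nonlinear error recurrence, linearizes it, and transports three kinds of remainder. Each minimax lower bound then needs a separate argument excluding large gaps. The acceleration case also needs a third-order perturbation analysis.

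We reprove all four theorems, keeping their numbering and notation. The argument has three parts.

- **An exact error identity.** The difference between the true and interpolated terminal states is the integral of a Lipschitz function against a density. On each observation interval, that density integrates to the signed area.
- **The zonotope without a recurrence.** Bounding the function shows that the two trajectories are close. Freezing it then proves the identified-set theorem with the original error term.
- **One proof for both minimax rates.** The remainder gains an order automatically when acceleration is bounded. Adding $o(N)$ equally spaced observations makes it negligible for every policy.

## 2 Related Work

**Error representations.** Our starting point is the nonlinear variation-of-constants formula of Gröbner (1960) and Alekseev (1961), which we rederive in one line. Dause et al. (2026) discuss its rough and stochastic versions. Moon et al. (2003) write the global error of an ODE solver as a weighted sum of local errors, and Bayer et al. (2023, Theorem 3.1) extend this to rough equations. We use the continuous-time form, so no local error has to be expanded.

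**Areas and Lie brackets.** Integrating by parts to expose a Lie bracket is a classical device for oscillatory inputs (Kurzweil and Jarník, 1987; Sussmann and Liu, 1991). Friz and Oberhauser (2008) describe the bracket drifts caused by nonstandard interpolations of a rough signal. Here the perturbation vanishes at every observation time, which removes all boundary terms and gives an estimate on a fixed, arbitrary grid.

**Lower bounds for adaptive sampling.** Indistinguishable pairs of inputs are a standard tool of information-based complexity (Traub et al., 1988). The use of an auxiliary uniform grid of size between $N^{2/3}$ and $N$ comes from the work of Müller-Gronbach (2004) on stochastic equations. From Gusev et al. (2026) we retain the convexity argument for attainable areas, the passage to a scalar readout, the adversarial paths, and the final use of Hölder's inequality. These short steps are proved again below.

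## 3 Problem Formulation

**Dynamics and observation records.** Fix $T,L>0$ and $z_0\in\mathbb R^m$. Throughout, $V_1,V_2\in C_b^3(\mathbb R^m;\mathbb R^m)$, and $g\in C^2(\mathbb R^m;\mathbb R)$ has bounded gradient and Hessian. These hypotheses follow from those of Gusev et al., who take $C_b^4$ fields and, in Theorem 5.2, a $C_b^3$ readout. For a Lipschitz path $X:[0,T]\to\mathbb R^2$, let $Z_t=Z_t(X)$ solve

$$
\dot Z_t=V_1(Z_t)\dot X_t^1+V_2(Z_t)\dot X_t^2,\qquad Z_0=z_0, \tag{1}
$$

and put $F(X)=g(Z_T(X))$.

A record is a set $S=\{(t_i,x_i)\}_{i=0}^n$ with $0=t_0<\dots<t_n=T$ and $x_i\in\mathbb R^2$. Write $I_i=[t_i,t_{i+1}]$, $h_i=t_{i+1}-t_i$ and $\delta=\max_ih_i$.

**Identified sets.** Let $\mathcal X_L(S)$ be the class of $L$-Lipschitz paths with $X_{t_i}=x_i$ for all $i$. We call $S$ feasible if this class is nonempty. Its images under $Z_T$ and $F$ are denoted by $\mathcal Z_T(S;\mathcal X_L)$ and $\mathcal Y_T(S;\mathcal X_L)$.

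**Policies and the minimax radius.** Let $\mathcal X_L$ consist of the $L$-Lipschitz paths starting at $0$. For $M>0$, let $\mathcal X_{L,M}$ be the subclass with $M$-Lipschitz velocity. A policy $\pi\in\Pi_N$ is given $X_0$ and $X_T$ and makes up to $N-1$ further point queries, in any time order. Each query, and the decision to stop, is a deterministic function of the earlier answers.

For either class $\mathcal C$, let $\mathcal F_\pi(X;\mathcal C)$ be the set of paths in $\mathcal C$ that generate the same queries and answers as $X$. With $\operatorname{rad}$ denoting half the diameter, define

$$
\mathfrak R_N(F;\mathcal C)=\inf_{\pi\in\Pi_N}\ \sup_{X\in\mathcal C}\ \operatorname{rad}F\bigl(\mathcal F_\pi(X;\mathcal C)\bigr).
$$

## 4 Geometry of the Identified Set

### 4.1 Signed areas and terminal states

Let $\bar X$ interpolate a feasible record linearly, and let $\Phi_{s,t}$ be the flow of (1) driven by $\bar X$. Set $\bar z_t=Z_t(\bar X)$ and $\bar z_i=\bar z_{t_i}$. With $x\wedge y=x^1y^2-x^2y^1$ and $[V_1,V_2]=DV_2V_1-DV_1V_2$, the signed areas and transported brackets are given by

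$$
a_i(X)=\frac12\int_{I_i}(X_t-x_i)\wedge\dot X_t\,dt,\qquad
P_i=D\Phi_{t_{i+1},T}(\bar z_{i+1}),\qquad
b_i=P_i[V_1,V_2](\bar z_i).
$$

Let $A_\star(r,\ell)$ be the largest absolute signed area of a curve of length at most $\ell$ whose endpoints are at distance $r$. Put $A_i^\star=A_\star(\|x_{i+1}-x_i\|,Lh_i)$ and

$$
K(S)=\Bigl\{\sum_i a_ib_i:\ |a_i|\le A_i^\star\Bigr\},\qquad S_k=\sum_i(Lh_i)^k.
$$

We write $d_{\mathrm H}$ for Hausdorff distance.

**Theorem 4.1** (Identified set; Gusev et al., 2026). *There is a constant $C_Z$, depending only on $V_1,V_2,L,T$, such that every feasible record satisfies*

$$
d_{\mathrm H}\bigl(\mathcal Z_T(S;\mathcal X_L),\ \bar z_T+K(S)\bigr)\le C_Z\,(S_3+S_2^2).
$$

To explain why, let the fields act on functions by $V_jf=Df\,V_j$. For $X\in\mathcal X_L(S)$ and $j,k\in\{1,2\}$, set

$$
\Psi_t=\Phi_{t,T},\qquad H_{jk}(t,\cdot)=V_jV_k\Psi_t,\qquad q=X-\bar X,\qquad \omega^{jk}=q^j\dot{\bar X}^k-q^k\dot X^j.
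$$

Integration by parts gives two exact formulas:

$$
Z_T-\bar z_T=\sum_{j,k}\int_0^TH_{jk}(t,Z_t)\,\omega_t^{jk}\,dt, \tag{2}
$$

$$
\int_{I_i}\omega_t\,dt=\begin{pmatrix}0&a_i(X)\\-a_i(X)&0\end{pmatrix}. \tag{3}
$$

Since $H_{12}-H_{21}=D\Psi_t\,[V_1,V_2]$, holding $H$ constant on $I_i$ turns that part of (2) into the signed area times a transported bracket. Appendix B contains the full proof and an explicit $C_Z$.

### 4.2 Scalar ambiguity certificate

For the readout $g$, put $c_i=\nabla g(\bar z_T)^\top b_i$ and $R_2(S)=\sum_iA_i^\star|c_i|$.

**Theorem 4.2** (Certificate; Gusev et al., 2026). *There is a constant $C_Y$, depending only on $V_1,V_2,g,L,T$, such that every feasible record satisfies*

$$
d_{\mathrm H}\bigl(\mathcal Y_T(S;\mathcal X_L),\ F(\bar X)+[-R_2(S),R_2(S)]\bigr)\le C_Y(S_3+S_2^2).
$$

*In particular, $|\operatorname{diam}\mathcal Y_T(S;\mathcal X_L)-2R_2(S)|\le2C_Y(S_3+S_2^2)$.*

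This requires only a linearization of $g$, carried out in Appendix C.

## 5 Minimax Limits of Adaptive Observation

Take a unit vector $u\in\mathbb R^2$ and $0<v<L$. Along the line $\bar X_t=vtu$, define

$$
\lambda_t=D\Phi_{t,T}(\bar z_t)^\top\nabla g(\bar z_T),\qquad
\beta_{v,u}(t)=\bigl|\lambda_t^\top[V_1,V_2](\bar z_t)\bigr|.
$$

Thus $\lambda$ solves the adjoint equation with terminal value $\nabla g(\bar z_T)$, and $\beta_{v,u}$ is continuous.

**Theorem 5.1** (Bounded speed). *Uniform sampling has worst-case radius $O(N^{-1})$ on $\mathcal X_L$, and*

$$
\liminf_{N\to\infty}N\,\mathfrak R_N(F;\mathcal X_L)\ge A_\star(v,L)\Bigl(\int_0^T\beta_{v,u}(t)^{1/2}\,dt\Bigr)^2.
$$

*If some $\beta_{v,u}$ is not identically zero, then $\mathfrak R_N(F;\mathcal X_L)=\Theta(N^{-1})$.*

**Theorem 5.2** (Bounded acceleration). *Uniform sampling has worst-case radius $O(N^{-2})$ on $\mathcal X_{L,M}$, and*

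$$
\liminf_{N\to\infty}N^2\,\mathfrak R_N(F;\mathcal X_{L,M})\ge\frac{vM}{32}\Bigl(\int_0^T\beta_{v,u}(t)^{1/3}\,dt\Bigr)^3.
$$

*If some $\beta_{v,u}$ is not identically zero, then $\mathfrak R_N(F;\mathcal X_{L,M})=\Theta(N^{-2})$.*

Gusev et al. state these bounds with the integrals restricted to a subinterval on which $\beta_{v,u}\ge\beta_0>0$. The versions above imply theirs. Appendix D proves both together.

## 6 Discussion and Limitations

Identity (2) replaces the local expansion and both error recurrences in Appendix B of Gusev et al. It also gives a finer remainder. On a uniform grid, $S_3+S_2^2$ has order $N^{-2}$, the same order as the quantity sought in Theorem 5.2. Our remainder is $O(\delta^3)$ under bounded acceleration, so the symmetric third-variation estimate and the adjoint identity of their Appendix F are not needed. The auxiliary grid replaces the two large-gap lemmas and the two bootstrap arguments of their Appendices E and F.

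The four theorems use $A_\star$ only through its definition. Dido's isoperimetric theorem is needed to evaluate it, but plays no part in our proofs. We do not revisit the exact radius of the area CDE, the acquisition rules, or the experiments in the original paper. Our constants are not optimized. In particular, our $C_Z$ involves three derivatives of the fields, while the original one involves two.

## 7 Conclusion

The zonotope approximation follows by freezing the integrand of one exact error formula. Keeping the size of $X-\bar X$ in the remainder lets the same estimate deliver the scalar certificate and both minimax rates.

## References

Alekseev, V. M. An estimate for the perturbations of the solutions of ordinary differential equations (in Russian). *Vestnik Moskov. Univ. Ser. I Mat. Mekh.*, no. 2, 28–36, 1961.

Bayer, C., Breneis, S., and Lyons, T. An adaptive algorithm for rough differential equations. arXiv:2307.12590, 2023.

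Dause, J. R., Friz, P. K., Jentzen, A., and Song, J. Controlled fields, rough stochastic calculus, and Itô–Wentzell–Alekseev–Gröbner identities. arXiv:2603.05388, 2026.

Friz, P. and Oberhauser, H. Non-standard approximations of the Itô-map. arXiv:0808.0337, 2008.

Gröbner, W. *Die Lie-Reihen und ihre Anwendungen.* Deutscher Verlag der Wissenschaften, 1960.

Gusev, R., Romanenkova, E., and Zaytsev, A. The information limits of neural controlled differential equations under sparse observations. arXiv:2611.03887, 2026.

Hartman, P. *Ordinary Differential Equations.* Second edition, SIAM, 2002.

Kidger, P., Morrill, J., Foster, J., and Lyons, T. Neural controlled differential equations for irregular time series. *NeurIPS*, 2020.

Kurzweil, J. and Jarník, J. Limit processes in ordinary differential equations. *Z. Angew. Math. Phys.*, 38:241–256, 1987.

Moon, K.-S., Szepessy, A., Tempone, R., and Zouraris, G. E. A variational principle for adaptive approximation of ordinary differential equations. *Numer. Math.*, 96:131–152, 2003.

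Müller-Gronbach, T. Optimal pointwise approximation of SDEs based on Brownian motion at discrete points. *Ann. Appl. Probab.*, 14:1605–1642, 2004.

Sussmann, H. J. and Liu, W. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *Proc. 30th IEEE Conference on Decision and Control*, 1991.

Traub, J. F., Wasilkowski, G. W., and Woźniakowski, H. *Information-Based Complexity.* Academic Press, 1988.

## A Mathematical Preliminaries

We use Euclidean norms and the associated operator norms. Choose $B\ge1$ such that $\|D^r(w^1V_1+w^2V_2)\|_\infty\le B$ for $0\le r\le3$ and all unit vectors $w$. Put

$$
E=2e^{3BLT},\qquad \Lambda=6B^2E.
$$

Fix a feasible record. Its interpolant $\bar X$ is $L$-Lipschitz, and every solution of (1) with an $L$-Lipschitz input has speed at most $BL$.

### A.1 Regularity of the reference flow

We use the classical fact that a $C_b^3$ autonomous field has a global flow that is jointly $C^3$ in time and initial state (Hartman, 2002, Chapter V). The next lemma records the usual consequences with explicit constants.

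**Lemma A.1** (Flow bounds). *On each observation interval,*

$$
\partial_t\Psi_t=-\sum_k\dot{\bar X}^k_t\,V_k\Psi_t. \tag{4}
$$

*Moreover, $\|D\Psi_t\|\le E$, $\|H_{jk}\|\le\Lambda$, and*

$$
\|H_{jk}(t,z)-H_{jk}(s,y)\|\le\Lambda\bigl(2BL|t-s|+\|z-y\|\bigr). \tag{5}
$$

*Proof.* The reference equation is autonomous on each $I_i$, so $\Psi$ is jointly $C^3$ on $I_i\times\mathbb R^m$. It is constant along solutions of that equation, and differentiating this statement gives (4).

The norms $u_r(s)=\|D^r\Phi_{t,s}(z)\|$, $r=1,2,3$, equal $1,0,0$ at $s=t$. By the variational equations, almost everywhere,

$$
u_1'\le BL\,u_1,\qquad u_2'\le BL(u_2+u_1^2),\qquad u_3'\le BL(u_3+3u_1u_2+u_1^3).
$$

The functions $(r-1)!\,e^{rBL(s-t)}$ satisfy these relations with equality and start no lower. Grönwall's inequality, applied successively, gives $\|D^r\Psi_t\|\le E$.

The product rule writes $H_{jk}$ as two terms and $D_zH_{jk}$ as six, each of norm at most $B^2E$. Both are therefore bounded by $\Lambda$. By (4), $\partial_tH_{jk}=-\sum_l\dot{\bar X}^l\,(D_zH_{kl})V_j$, which has norm at most $2BL\Lambda$. This proves (5). ∎

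### A.2 Attainable areas

The maximum defining $A_\star$ exists. Indeed, a maximizing sequence with fixed endpoints and constant-speed parametrization has a subsequence that converges uniformly, with derivatives converging weakly in $L^2$. The speed bound and the area pass to the limit.

**Lemma A.2** (Area box). *As $X$ ranges over $\mathcal X_L(S)$, the vector $(a_i(X))_i$ ranges over exactly $\prod_i[-A_i^\star,A_i^\star]$.*

*Proof.* An admissible path has length at most $Lh_i$ on $I_i$, so $|a_i|\le A_i^\star$. Conversely, traverse a maximizing curve at constant speed on $I_i$, and reflect it in a line through $x_i$ and $x_{i+1}$. The two curves have areas $\pm A_i^\star$. Their convex combinations keep the endpoints and the speed bound, and by continuity realize every intermediate area. Concatenating one such choice for each $i$ gives a path in $\mathcal X_L(S)$. ∎

## B Proof of the Identified-Set Theorem

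Fix $X\in\mathcal X_L(S)$. Then $q=X-\bar X$ vanishes at every $t_i$.

### B.1 The exact error identity

**Lemma B.1** (Integration by parts). *Formulas (2) and (3) hold.*

*Proof.* The functions $t\mapsto\Psi_t(Z_t)$ and $t\mapsto(V_j\Psi_t)(Z_t)$ are Lipschitz. By (1), (4) and the chain rule, almost everywhere,

$$
\begin{aligned}
\frac{d}{dt}\Psi_t(Z_t)&=\sum_j\dot q^j_t\,(V_j\Psi_t)(Z_t),\\
\frac{d}{dt}(V_j\Psi_t)(Z_t)&=\sum_k\bigl(\dot X^k_tH_{kj}-\dot{\bar X}^k_tH_{jk}\bigr)(t,Z_t).
\end{aligned}
$$

We have $\Psi_T(Z_T)=Z_T$ and $\Psi_0(z_0)=\bar z_T$. Integrate the first line by parts, using $q_0=q_T=0$, and insert the second:

$$
Z_T-\bar z_T=\sum_{j,k}\int_0^Tq^j_t\bigl(\dot{\bar X}^k_tH_{jk}-\dot X^k_tH_{kj}\bigr)(t,Z_t)\,dt.
$$

Exchanging $j$ and $k$ in the last term gives (2).

For (3), translate so that $x_i=0$ and integrate the second term of $\omega^{jk}$ by parts:

$$
\int_{I_i}\omega^{jk}\,dt=\int_{I_i}\bigl(q^j\,d\bar X^k+X^j\,dq^k\bigr)=\int_{I_i}X^j\,dX^k-\int_{I_i}\bar X^j\,d\bar X^k.
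$$

The $(j,k)$ and $(k,j)$ entries sum to the increment of $X^jX^k-\bar X^j\bar X^k$ over $I_i$, which is zero. The $(1,2)$ entry minus the $(2,1)$ entry is $2a_i(X)-2a_i(\bar X)=2a_i(X)$. ∎

### B.2 Freezing the integrand

Measure the distance from $X$ to its interpolant by

$$
\mu_i=4L\int_{I_i}\|q_t\|\,dt,\qquad\mu=\sum_i\mu_i,\qquad\rho=4L\sum_ih_i\mu_i+\mu^2.
$$

**Lemma B.2** (Pathwise expansion). *We have*

$$
\max_i\|Z_{t_i}-\bar z_i\|\le\Lambda\mu,\qquad
\Bigl\|Z_T-\bar z_T-\sum_ia_i(X)\,b_i\Bigr\|\le\Lambda^2\rho.
$$

*Proof.* Both paths have speed at most $L$, so $\sum_{j,k}\int_{I_i}|\omega^{jk}|\,dt\le\mu_i$. Hence (2) gives $\|Z_T-\bar z_T\|\le\Lambda\mu$. Truncating the record at $t_i$ increases neither $\Lambda$ nor $\mu$, so the same bound holds at every $t_i$.

For $t\in I_i$ it follows that $\|Z_t-\bar z_{i+1}\|\le BLh_i+\Lambda\mu$. In the part of (2) over $I_i$, replace $(t,Z_t)$ by $(t_{i+1},\bar z_{i+1})$. By (5), this changes that part by at most $(3\Lambda BLh_i+\Lambda^2\mu)\mu_i$. By (3), what remains is

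$$
a_i(X)\,(H_{12}-H_{21})(t_{i+1},\bar z_{i+1})=a_i(X)\,P_i[V_1,V_2](\bar z_{i+1}).
$$

The bracket is $4B^2$-Lipschitz, $\|P_i\|\le E$, and $|a_i(X)|\le\mu_i$ by (3). Moving the argument of the bracket from $\bar z_{i+1}$ to $\bar z_i$ therefore costs at most $\Lambda BLh_i\mu_i$, and leaves $a_i(X)b_i$. Sum these errors over $i$ and use $B\le\Lambda$. ∎

### B.3 The Hausdorff bound

*Proof of Theorem 4.1.* Since $q$ vanishes at both ends of $I_i$,

$$
\mu_i\le4L\,\|\dot q\|_{L^\infty(I_i)}\int_{I_i}\min(t-t_i,\,t_{i+1}-t)\,dt=Lh_i^2\,\|\dot q\|_{L^\infty(I_i)}. \tag{6}
$$

With $\|\dot q\|\le2L$, this gives $\mu_i\le2L^2h_i^2$ and $\rho\le8S_3+4S_2^2$. By Lemma B.2, the points $Z_T(X)$ and $\bar z_T+\sum_ia_i(X)b_i$ are within $8\Lambda^2(S_3+S_2^2)$ of each other. As $X$ varies, the first ranges over $\mathcal Z_T(S;\mathcal X_L)$. By Lemma A.2, the second ranges over exactly $\bar z_T+K(S)$. Both Hausdorff directions follow, with $C_Z=8\Lambda^2$. ∎

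## C Proof of the Scalar Certificate

*Proof of Theorem 4.2.* Let $G=1+\|\nabla g\|_\infty+\|D^2g\|_\infty$. Lemma B.2 and Taylor's formula for $g$ at $\bar z_T$ give

$$
|F(X)-F(\bar X)|\le G\Lambda\mu, \tag{7}
$$

$$
\Bigl|F(X)-F(\bar X)-\sum_ic_i\,a_i(X)\Bigr|\le\|\nabla g\|_\infty\Lambda^2\rho+\tfrac12\|D^2g\|_\infty\Lambda^2\mu^2\le G\Lambda^2\rho. \tag{8}
$$

By Lemma A.2, the sum $\sum_ic_ia_i(X)$ ranges over exactly $[-R_2(S),R_2(S)]$. The Hausdorff bound follows as before, with $C_Y=8G\Lambda^2$. The diameters of two sets differ by at most twice their Hausdorff distance, which gives the last assertion. ∎

## D Proof of the Minimax Bounds

We prove Theorems 5.1 and 5.2 together by setting

$$
(\mathcal C,p,\kappa)=\bigl(\mathcal X_L,\ 1,\ A_\star(v,L)\bigr)
\quad\text{or}\quad
(\mathcal C,p,\kappa)=\bigl(\mathcal X_{L,M},\ 2,\ vM/32\bigr).
$$

In both cases $\kappa>0$. For the first, consider a triangle with sides $v,L/2,L/2$. Below, $C$ denotes a constant that may change between lines but does not depend on the path, record, policy or budget.

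### D.1 The remainder and the upper bound

Let $X\in\mathcal C$ be observed on any grid. If $p=1$, then $\|\dot q\|\le2L$. If $p=2$, then $\dot q$ is $M$-Lipschitz with mean zero on $I_i$, so $\|\dot q\|\le Mh_i$ there. In either case (6) gives $\mu_i\le Ch_i^{p+1}$. Since $\sum_ih_i=T$ and $2p\ge p+1$,

$$
\mu\le C\delta^p,\qquad\rho\le C\delta^{p+1}. \tag{9}
$$

On the uniform grid, $\delta=T/N$. By (7), all outputs compatible with the record lie within $CN^{-p}$ of $F(\bar X)$. This proves both upper bounds.

### D.2 Two paths with opposite areas

From now on $\bar X_t=vtu$. This path belongs to $\mathcal C$ and is its own interpolant on every grid.

**Lemma D.1** (Adversarial pair). *There is $\delta_0>0$ with the following property. For every grid with $\delta\le\delta_0$ and all signs $\sigma_i\in\{-1,1\}$, there are $X^\pm\in\mathcal C$ that equal $\bar X$ at the grid points and satisfy $a_i(X^\pm)=\pm\sigma_i\kappa h_i^{p+1}$.*

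*Proof.* For $p=1$, scaling gives $A_i^\star=A_\star(v,L)h_i^2$, and Lemma A.2 applies.

For $p=2$, define $\eta_i$ on $I_i$ by $\eta_i(t_i)=\dot\eta_i(t_i)=0$ and by $\ddot\eta_i=M,-M,-M,M$ on the four successive quarters. This function is symmetric about the midpoint, so it also vanishes with its derivative at $t_{i+1}$. It satisfies $|\dot\eta_i|\le Mh_i/4$. On the first half of $I_i$, it rises from $0$ to $Mh_i^2/16$ along a centrally symmetric graph. Hence $\int_{I_i}\eta_i\,dt=Mh_i^3/32$.

Let $\nu\perp u$ be the unit vector with $\nu\wedge u=1$, and put $X^\pm=\bar X\pm\sigma_i\eta_i\nu$ on $I_i$. These paths are $C^1$ on $[0,T]$ with acceleration at most $M$. Their squared speed is at most $v^2+(M\delta/4)^2$, so we may take $\delta_0=4\sqrt{L^2-v^2}/M$. Finally, $q\wedge\dot q=0$, so (3) gives

$$
a_i(X^\pm)=\frac12\int_{I_i}(\omega^{12}-\omega^{21})\,dt=\frac12\int_{I_i}q\wedge(2vu+\dot q)\,dt=\pm\sigma_i\,\frac{vM}{32}\,h_i^3.\qquad∎
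$$

### D.3 Lower bound for an arbitrary policy

Run any $\pi\in\Pi_N$ on $\bar X$. Merge its query times with the uniform grid of $\lceil N^{3/4}\rceil$ intervals. The resulting grid satisfies

$$
n\le N+N^{3/4},\qquad\delta\le TN^{-3/4}.
$$

For $N$ large, independently of $\pi$, take $X^\pm$ from Lemma D.1 with $\sigma_ic_i=|c_i|$. These paths answer every query of the reference run exactly as $\bar X$ does. By induction on the queries, both belong to $\mathcal F_\pi(\bar X;\mathcal C)$. Now (8), (9) and Hölder's inequality give

$$
\begin{aligned}
\operatorname{rad}F\bigl(\mathcal F_\pi(\bar X;\mathcal C)\bigr)
&\ge\tfrac12\bigl(F(X^+)-F(X^-)\bigr)\\
&\ge\kappa\sum_i|c_i|h_i^{p+1}-C\delta^{p+1}\\
&\ge\frac{\kappa}{(N+N^{3/4})^p}\Bigl(\sum_i|c_i|^{1/(p+1)}h_i\Bigr)^{p+1}-CN^{-3(p+1)/4}.
\end{aligned}
$$

The last term is $o(N^{-p})$, because $3(p+1)/4>p$ for $p=1,2$.

By definition, $c_i=\lambda_{t_{i+1}}^\top[V_1,V_2](\bar z_{t_i})$. The function $(s,t)\mapsto|\lambda_s^\top[V_1,V_2](\bar z_t)|^{1/(p+1)}$ is uniformly continuous on $[0,T]^2$ and does not depend on the grid. Hence the sum in parentheses tends to $\int_0^T\beta_{v,u}^{1/(p+1)}\,dt$ as $N\to\infty$, uniformly in $\pi$. Taking the infimum over $\pi$ and multiplying by $N^p$, we obtain

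$$
\liminf_{N\to\infty}N^p\,\mathfrak R_N(F;\mathcal C)\ge\kappa\Bigl(\int_0^T\beta_{v,u}(t)^{1/(p+1)}\,dt\Bigr)^{p+1}.
$$

The right side is positive unless $\beta_{v,u}\equiv0$. With the upper bounds of Appendix D.1, this proves Theorems 5.1 and 5.2. ∎
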